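# The Genericity of Bayesian Learning in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian players learn Nash equilibrium if their priors contain a "grain of truth", a condition often read as equilibrium in disguise. I show that for patient players the condition is generic. Consider any two-player discounted repeated game without dominant strategies. If it has a strict equilibrium path, then an open and dense set of pairs of priors (in total variation) leads exact optimizers onto an exact Nash equilibrium path in finite time. If it has none, then for a residual set of pairs neither player learns to predict. For almost every stage game, the existence of such a path is governed by a critical discount factor below one. Generic priors over finite automata succeed simultaneously in almost every game with such a path. So, with probability one, do the members of a class of priors that the players draw independently at random. *Journal of Economic Literature* Classification: C72; C73; D83.

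*Key Words:* Repeated games; Nash equilibrium; Bayesian learning; grain of truth; genericity.

## 1 Introduction

A Bayesian player of a repeated game starts with a prior over his opponent's strategies, updates it as play unfolds, and maximizes his expected payoff. Kalai and Lehrer (1993) proved that such players approach Nash equilibrium if actual play is absolutely continuous with respect to the play that each expects. The force of this theorem depends on how often that "grain of truth" condition holds, and the literature has been pessimistic. Miller and Sanchirico (1997, 1999) argue that absolute continuity is exceptional and presupposes the agreement it is meant to explain. Nachbar (1997, 2005) shows that, in a broad class of games, a rich and learnable set of strategies cannot contain the players' best responses. Foster and Young (2001) show that payoff-independent beliefs fail in almost every small perturbation of matching pennies.

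The known positive results supply special priors. Jordan (1995) assumes a Bayesian equilibrium with a common prior over payoffs. Noguchi (2015) designs priors under which smooth approximate optimizers approach approximate equilibrium. Leike, Taylor and Fallenstein (2016) and Wyeth et al. (2025) let the players share a reflective oracle, a fixed point that also governs their randomization. These results cover very general games, but they do not say how common learning is.

My starting point is Norman's (2022) observation that only the *optimal* path needs to be learned, rather than every path. He gives two examples of successful learning in coordination games, one of them due to Sandroni (2000). He also identifies a class of games, MM\*, in which he finds that impatient players still face Nachbar's problem. Two questions remain: in exactly which games is the optimal path learned, and under how many priors?

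In this paper, I answer both for generic priors. Call a deterministic path a *strict equilibrium path* if minmax threats deter every deviation from it by a uniform margin. In a game without dominant strategies, the existence of such a path makes absolute continuity hold on an open and dense set of pairs of priors. Its absence makes prediction fail on a residual set (Theorem 1). For almost every stage game, such a path exists once the players are sufficiently patient (Proposition 1), even if the only stage equilibrium is fully mixed. The priors need not depend on the payoffs or discount factors (Theorem 2), and they may be drawn independently at random (Theorem 3).

After an informal account of the argument, Section 2 sets out the model, Section 3 treats a fixed game, and Section 4 treats priors chosen without reference to the game.

**Informal Motivation** Suppose that a player keeps mispredicting. The realized history then comes to have very small probability under his prior. His beliefs after that history can therefore be rewritten at will by a very small change in the prior. In particular, he can be led to do something that his opponent considers nearly impossible, after which the opponent's beliefs can be rewritten too. Both can then be given the beliefs of an equilibrium. Failure to learn is thus fragile.

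Success can be robust. If the realized path has positive prior probability, then a small change in the prior moves *all* of the posteriors along it only slightly. If incentives are uniformly strict, play does not change at all.

|   | R | S | P |
|---|---|---|---|
| **R** | ¼, ¼ | 1, 0 | 0, 1 |
| **S** | 0, 1 | ¼, ¼ | 1, 0 |
| **P** | 1, 0 | 0, 1 | ¼, ¼ |

Figure 1: a game in class MM\*

The strict incentives need not come from the stage game. Figure 1 has no pure equilibrium, but taking turns to win yields an average of 1/2, against a minmax payoff of 5/12. We will see that learning is generic here when the discount factors exceed about 0.90, and fails generically when they lie below that threshold.

The use of tail perturbations recalls Freedman's (1965) generic inconsistency theorem and Weinstein and Yildiz's (2007) structure theorem. The difficulty here is that the data respond to the perturbation, since changing a prior changes the path to be learned.

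## 2 The Model

Player $i\in\{1,2\}$, whose opponent is $j$, has a finite action set $\Sigma_i$ with at least two elements. He has a payoff function $u_i:\Sigma\to[0,1]$, where $\Sigma=\Sigma_1\times\Sigma_2$, and a discount factor $\lambda_i\in(0,1)$. I write his own action first in $u_i(a,b)$. A *game* is $\Gamma=(u_1,u_2,\lambda_1,\lambda_2)$. The action sets are fixed, and "almost every game" refers to Lebesgue measure. Player $i$'s minmax payoff is
$$\phi_i=\min_{\alpha\in\Delta(\Sigma_j)}\max_{a\in\Sigma_i}u_i(a,\alpha).$$
By the minimax theorem, he has a mixed action that guarantees $\phi_i$.

Actions are publicly observed at dates $t=0,1,\dots$, and $H=\bigcup_t\Sigma^t$ is the set of histories. A *path* $z=(z^0,z^1,\dots)\in\Sigma^\infty$ has initial segments $z(t)=(z^0,\dots,z^{t-1})$ and *tails* $z^{[t]}=(z^t,z^{t+1},\dots)$. Its payoff is $W_i(z)=(1-\lambda_i)\sum_t\lambda_i^tu_i(z^t)$.

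A pure strategy $g:H\to\Sigma_i$ induces the strategy $g|_h(k)=g(hk)$ after $h$. It is an *automaton* if it induces only finitely many distinct strategies (Kalai and Stanford 1988). A *belief* of player $i$ is a Borel probability measure on $j$'s pure strategies. By Kuhn's theorem (Aumann 1964), every prior over behavior strategies is equivalent to such a belief.

Fix one of three classes: all pure strategies, the computable pure strategies, or the automata. Let $P_i$ be the set of player $i$'s beliefs concentrated on that class, with the total variation distance $\|\pi-\rho\|=\sup_A|\pi(A)-\rho(A)|$. For the two countable classes, convergence just means convergence of the weight on each strategy. The space $P=P_1\times P_2$, with the maximum distance, is complete. A set is *residual* if it contains a countable intersection of open dense sets, and residual sets are dense by Baire's theorem. Only beliefs are restricted: players optimize over all behavior strategies.

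For a belief $\pi$, let $\pi(h)$ be the probability of the strategies of $j$ that are consistent with $j$'s actions in $h$, and let $\pi(z)=\lim_t\pi(z(t))$. If $\pi(h)>0$, the *posterior* $\pi|_h$ is the law of $g|_h$ conditional on such consistency. Let $Q_i(\pi,a)$ be the highest expected payoff against $\pi$ among strategies that begin with $a$, and put
$$V_i(\pi)=\max_aQ_i(\pi,a),\qquad M_i(\pi,a)=Q_i(\pi,a)-\max_{a'\ne a}Q_i(\pi,a').$$
The action $a$ is *optimal* for $\pi$ if its *margin* $M_i(\pi,a)$ is nonnegative. By the usual dynamic programming argument, a strategy is a best response to $\pi$ exactly when it uses only optimal actions for $\pi|_h$ at each $h$ that it reaches with positive probability against $\pi$.

Define player $i$'s *slack* at the start of $z$ by
$$s_i(z)=W_i(z)-(1-\lambda_i)\max_{a\ne z_i^0}u_i(a,z_j^0)-\lambda_i\phi_i .$$
A path is the play of a Nash equilibrium if and only if $s_i(z^{[t]})\ge0$ for all $i$ and $t$. This is because a deviator can guarantee $\phi_i$ thereafter, and can also be held to it.

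**Definition 1** *A path $z$ is a* strict equilibrium path *if $\inf_{i,t}s_i(z^{[t]})>0$. Let*
$$\sigma(\Gamma)=\max_{z}\inf_{i,t}s_i(z^{[t]}).$$

The maximum is attained, since the infimum is upper semicontinuous on the compact space $\Sigma^\infty$. Slacks are continuous in $\Gamma$ uniformly in $z$, so $\sigma$ is continuous.

The negative results use undemanding notions of success. Following Nachbar (2005), a player *weakly learns to predict* if, almost surely, two things hold. He never meets a history of prior probability zero. And for each $\eta>0$, his one-period forecast is within $\eta$ of his opponent's actual mixed action on a set of dates of density one.

A path *stays away from equilibrium* if, for some $\varepsilon>0$, none of its tails is within $\varepsilon$ of the play of an $\varepsilon$-Nash equilibrium. Distance between plays is Sandroni's (1998): the sum over $k$ of $2^{-k}$ times the total variation distance over the first $k$ periods.

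## 3 A Generic Learning Result

The positive results use a demanding notion of success. Write $M_i^t(\pi,y)=M_i(\pi|_{y(t)},y_i^t)$.

**Definition 2** *A pair of beliefs $(\pi^1,\pi^2)$ is* locked *on a path $y$ if, for both $i$,*
$$\pi^i(y)>0\quad\text{and}\quad\inf_tM_i^t(\pi^i,y)>0.$$

**Lemma 1** *If a pair is locked on $y$, then:*

*i. every pair of best responses generates $y$ with probability one, and play is absolutely continuous with respect to each player's expected play;*

*ii. each player's posterior probability of the entire future path tends to one;*

*iii. some tail of $y$ is a strict equilibrium path; and*

*iv. all nearby pairs are locked on $y$, in all nearby games.*

Play thus reaches an exact equilibrium path in finite time, which absolute continuity alone does not guarantee (Levy 2015).

**Definition 3** *A game has* no dominant strategies *(ND) if no action of either player is optimal for all of his beliefs.*

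ND holds at all discount factors if no stage action is a best response to every opposing action, as one sees by considering constant opponents. It also holds for sufficiently patient players whenever $\phi_i<\max u_i$ for both $i$. In that case any action can be made uniquely optimal by rewarding it forever and minmaxing the alternatives.

**Theorem 1** *Suppose that ND holds, and let $P$ be any of the three spaces of pairs of beliefs.*

*i. If $\sigma(\Gamma)>0$, then the locked pairs form an open and dense subset of $P$.*

*ii. If $\sigma(\Gamma)\le0$, then for a residual set of pairs, best responses generate a single path and neither player weakly learns to predict it. Indeed, on a set of dates of upper density one, both players give probability less than $2/3$ to the opponent's next action. If $\sigma(\Gamma)<0$, the path also stays away from equilibrium.*

Lemma 1 and Theorem 1 are proved in Appendix A.

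Part i does not conflict with Nachbar's theorem. In his games, the everywhere-optimal strategies against full-support priors over automata cannot both be automata. Their *path* is nonetheless generically one to which both priors give positive probability. Norman's distinction between all play and optimal play therefore matters for generic priors, and not only in examples.

In a countable class, the beliefs that differ from a given one in finitely many weights are dense. So under the hypotheses of part i, any pair of priors over computable strategies can be locked by arbitrarily small changes in finitely many weights.

Which case of the theorem applies depends on patience. Call a stage game *tie-free* if $u_i(a,b)\ne u_i(a',b)$ whenever $a\ne a'$.

**Proposition 1** *Every tie-free stage game has a critical discount factor $\lambda^*\in[0,1]$ such that $\sigma>0$ if $\lambda_1,\lambda_2>\lambda^*$, and $\sigma<0$ if $\lambda_1,\lambda_2<\lambda^*$. Moreover:*

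*i. $\lambda^*=0$ if and only if the stage game has a pure equilibrium; and*

*ii. $\lambda^*<1$ if no three action profiles have collinear payoff vectors.*

*The set of all games with $\sigma=0$ has measure zero.*

The proof is in Appendix B. Combining the proposition with Theorem 1 and the remarks on ND gives the following.

**Corollary 1** *For almost every stage game, and all sufficiently high discount factors, an open and dense set of pairs of priors leads to an exact Nash equilibrium path in finite time.*

**Rock–scissors–paper** Let a win pay 1, a loss 0 and a tie $\omega\in(0,1/2)$, so that $\phi=(1+\omega)/3$. Take a common discount factor $\lambda$.

On an equilibrium path, every continuation payoff is at least $w=1-\lambda+\lambda\phi$, since a player can win today and guarantee $\phi$ afterwards. The two payoffs sum to at most one, so each is also at most $1-w$. Since $\omega<w$, somebody loses at some date, which gives $w\le\lambda(1-w)$, that is, $w\le\lambda/(1+\lambda)$. Conversely, if this inequality is strict, then taking turns to win is a strict equilibrium path. Hence
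$$\lambda^*+(\lambda^*)^2=\frac{3}{2-\omega},$$
and $\lambda^*\approx0.90$ in Figure 1.

Norman's class MM\* consists of the games in which each player gets less than $\phi_i$ from any pure action, when the opponent picks the stage best response that is worst for him. Rock–scissors–paper belongs to it, so patient players can learn generically inside MM\*.

Learning can also fail generically outside it. Give player 1 the payoffs $1,0,\frac23,\frac13$ at $(H,H),(H,T),(T,H),(T,T)$, and pay player 2 one for a mismatch and zero otherwise. Playing $T$ against a best response earns $\frac23>\phi_1=\frac13$, so the game is not in MM\*. But it has no pure equilibrium, so $\lambda^*>0$.

## 4 Learning without Knowing the Game

The good set in Theorem 1 depends on the game, so one might suspect that its members encode knowledge of the opponent's payoffs. In this section the priors are fixed first.

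**Theorem 2** *There is a residual set of pairs of beliefs over automata, each of which has the following properties in almost every game $\Gamma$:*

*i. if $\sigma(\Gamma)>0$, the pair is locked; and*

*ii. if $\sigma(\Gamma)\le0$, best responses generate a single path, which stays away from equilibrium and which some player does not weakly learn to predict.*

*Moreover, for any pair of beliefs whatsoever, in almost every game with $\sigma(\Gamma)\le0$ and $\lambda_1,\lambda_2<1/2$, some best-responding player does not weakly learn to predict.*

This locates Foster and Young's (2001) impossibility. Matching pennies has $\sigma<0$ at any given discount factors, and so do its sufficiently small perturbations. If instead we fix the perturbation and let the players become patient, then almost every perturbation has $\sigma>0$, and generic payoff-independent priors succeed.

**Independently drawn priors** Topological genericity is not a statement about probability, so I also give a probabilistic result. It borrows the idea of random search among hypotheses from Foster and Young (2003), and that of building the search into a prior from Noguchi (2015). Here optimization and the eventual equilibrium are both exact, and the two players may sample from unrelated distributions.

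A *theory* is a belief with rational weights on finitely many automata. Its *size* is the number of those automata. Take a sequence of theories $\theta_0,\theta_1,\dots$ and *doubts* $q_t>0$ with $\sum_t|\Sigma|^tq_t<1$.

The player's *working theory* $\vartheta(h)$ starts as $\theta_0$ and is updated by Bayes' rule. If the action observed at date $t-1$ had probability zero under it, there is a *break* at date $t$, and $\theta_t$ becomes the working theory.

The player's forecast at a history of length $t$ gives weight $1-q_t$ to the working theory's forecast, and spreads $q_t$ uniformly over the actions that the theory excludes. If it excludes none, he uses its forecast unchanged. Lemma 7 below shows that these are the forecasts of a single prior over automata. The player is thus an ordinary Bayesian, who anticipates his own changes of theory.

**Theorem 3** *For each $i$, let $\nu_i$ be any distribution over theories that has full support and finite mean size. There are bounds $\bar q_t^{\,i}>0$, depending only on $\nu_i$, with the following property. Let each player have doubts $q_t^i\le\bar q_t^{\,i}$ and draw his theories i.i.d. from $\nu_i$, independently of his opponent. Then with probability one, in almost every game with $\sigma>0$, there is a date $T$ such that the pair of posteriors is locked after every history of length $T$.*

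In particular, any best responses generate play that is absolutely continuous with respect to both players' expectations, and that follows a strict equilibrium path from some date on. Theorems 2 and 3 are proved in Appendix C.

## 5 Conclusion

Once we ask only that optimal play be learned, the grain of truth is no longer exceptional. In two-player games without dominant strategies, it is generic exactly when there is a strict equilibrium path, and patient players have such a path in almost every stage game.

The results have limits. They give no bound on the time to convergence, and the equilibrium reached need not be subgame perfect. Genericity is relative to total variation, and Theorem 3 concerns a particular family of random priors with rapidly vanishing doubts. I have also not determined whether exceptional payoff-independent priors can outperform generic ones when a discount factor is at least one half.

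# Appendix

## A Proof of Theorem 1

I drop the subscript $i$ from $u,\lambda,\phi,Q,V$ where no confusion can arise. Since payoffs lie in $[0,1]$,
$$|Q(\pi,a)-Q(\rho,a)|\le\|\pi-\rho\|,\qquad \big\|\pi|_h-\rho|_h\big\|\le\frac{2\|\pi-\rho\|}{\pi(h)},\tag{1}$$
and
$$|Q(\pi,a)-Q(\rho,a)|\le\lambda^K\quad\text{if }\pi(k)=\rho(k)\text{ whenever }|k|\le K.\tag{2}$$
In particular, the margin at any history of positive probability is continuous in the prior.

Suppose that $\pi(y(t))>0$ and $M_i^t(\pi,y)\ge0$ for all $t$. Fix $t$ and $1\le K\le\infty$, and let $e=1-\pi(y(t+K))/\pi(y(t))$, where $y(\infty)=y$. Some best response follows $y$ for as long as the opponent does, so
$$Q(\pi|_{y(t)},y_i^t)\le W_i(y^{[t]})+e+\lambda^K.\tag{3}$$
The opponent plays $y_j^t$ with probability at least $1-e$. So for any action $a$, writing $h$ for $y(t)$ followed by $(a,y_j^t)$,
$$Q(\pi|_{y(t)},a)\ge(1-\lambda)u(a,y_j^t)+\lambda V(\pi|_h)-e.\tag{4}$$
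Inequality (4) does not use optimality. Since $V\ge\phi$, the two inequalities give
$$M_i^t(\pi,y)\le s_i(y^{[t]})+2e+\lambda^K.\tag{5}$$

**Proof of Lemma 1.** By induction on $t$, a best response plays the unique optimal action $y_i^t$ at $y(t)$. Player $i$ therefore assigns probability $\pi^i(y)>0$ to the realized path, which gives i. Part ii says that $\pi^i(y)/\pi^i(y(t))\to1$, which holds by the definition of $\pi^i(y)$. Part iii then follows from (5) with $K=\infty$. Part iv follows from (1), because $\pi^i(y(t))\ge\pi^i(y)>0$ for all $t$, and because $Q$ is continuous in $\Gamma$ uniformly over beliefs. ∎

**Lemma 2** *Let $\sigma<0$. Then every path stays away from equilibrium. If play follows a path $y$ with $\pi^i(y(t))>0$ and $M_i^t(\pi^i,y)\ge0$ for all $i$ and $t$, then some player does not weakly learn to predict.*

**Proof.** If the first claim fails, there are paths $z_n$ within $1/n$ of the play of $1/n$-Nash equilibria $f_n$. By compactness, pass to limits $z$ and $f$ in the product topologies. By continuity, $f$ is a Nash equilibrium with play $z$, so $\sigma\ge0$, a contradiction.

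The open sets $\{z:s_i(z^{[t]})<\sigma/2\}$ cover $\Sigma^\infty$. So there is an $L$ such that every path has a slack below $\sigma/2$ within any $L$ consecutive dates. Choose $K$ with $\lambda_1^K,\lambda_2^K<|\sigma|/4$, and $\eta>0$ with $2K\eta<|\sigma|/4$.

If both players weakly learn, there are $L+K$ consecutive dates at which both give probability above $1-\eta$ to the opponent's action. At each of the first $L$ of these dates we have $e\le K\eta$. At one of them, (5) then gives a negative margin, a contradiction. ∎

I use two constructions, neither of which requires ND.

**Trigger beliefs** Fix $\eta>0$. Draw a long finite sequence of $j$'s actions i.i.d. from a rational approximation to a mixture that minmaxes $i$, and continue it with a constant action. The length and approximation can be chosen so that $i$ obtains at most $\phi+\eta$ against the resulting random sequence.

Let $\tau_i(z)$ be the belief that $j$ follows $z$ until the history first departs from it, and then starts this sequence. It gives $z$ probability one, and $\tau_i(z)|_{z(t)}=\tau_i(z^{[t]})$. Comparing the path with any first departure from it shows that
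$$s_i(z^{[t]})\ge2\eta\ \text{ for all }t\ge T\quad\Longrightarrow\quad M_i^t(\tau_i(z),z)\ge\eta\ \text{ for all }t\ge T.\tag{6}$$
If $z$ is eventually periodic, then $\tau_i(z)$ is a theory. If $z$ is computable, then $\tau_i(z)$ is concentrated on computable strategies.

If $\sigma>0$, there is a *periodic* strict equilibrium path. To see this, let $z$ attain $\sigma$ and choose $K$ with $\lambda_1^K,\lambda_2^K<\sigma/2$. There are dates $t<t'$ such that $z^{[t]}$ and $z^{[t']}$ agree in their first $K$ periods. Repeat the block $z^t,\dots,z^{t'-1}$ forever. Every tail of the new path agrees for $K$ periods with some tail of $z$, so its slacks exceed $\sigma/2$.

**Grafting** Take a history $h$, an integer $K\ge0$ and a belief $\beta$ over automata. Draw $g$ from $\pi$ and $r$ from $\beta$ independently. If $g$ is consistent with $h$, replace $g|_{hk}$ by $r$ for every $k$ of length $K$. Let $\pi[h,K,\beta]$ be the law of the resulting strategy.

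This belief belongs to $P_i$ if $\pi$ does, and it lies within $\pi(h)$ of $\pi$. It changes the probability only of histories that strictly extend some $hk$ with $|k|=K$. Its posterior at each such $hk$ of positive probability is $\beta$. By (2), margins at initial segments of $h$ change by at most $2\lambda^K$.

Assume ND for the rest of this appendix, and let $\bar u=u(\bar a,\bar b)$ be player $i$'s highest stage payoff. No action yields $\bar u$ against every opposing action, since it would be optimal for all beliefs. Hence $\phi<\bar u$, and $V(\pi)<\bar u$ whenever the first-period forecast of $\pi$ has full support.

Call a belief *regular* if every history has positive probability and every posterior has a unique optimal action. A regular pair has a unique best-response path, which I call its path.

**Lemma 3** *The regular beliefs are residual in $P_i$.*

**Proof.** Fix $h$. The beliefs with $\pi(h)>0$ and a unique optimal action at $h$ form an open set, and it suffices to show that this set is dense. After mixing in a little of a belief with full support on the automata, we may assume that every history has positive probability.

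Let $g$ be a pure best response to $\pi|_h$, with first action $a$. For any $K\ge1$, some history $k$ of length $K$ that is consistent with $g$ has $\pi|_h(k)\le|\Sigma_j|^{-K}$. Let $\beta$ be the point mass on "always $\bar b$". Passing to $\pi[hk,0,\beta]$ raises the value at $hk$ strictly, to $\bar u$. It therefore strictly raises $Q(\pi|_h,a)$, while leaving $Q(\pi|_h,a')$ unchanged for $a'\ne a$. The prior moves by at most $|\Sigma_j|^{-K}$. ∎

The next lemma says that a small change in belief always lifts a player's value uniformly above his minmax payoff.

**Lemma 4** *For each $\delta\in(0,1)$ there is a $c>0$ such that, for every belief $\pi$, some point mass $\beta$ on an automaton satisfies $V((1-\delta)\pi+\delta\beta)\ge\phi+c$.*

**Proof.** Choose $K$ with $|\Sigma_j|^{-K}<\delta(\bar u-\phi)$, and a mixed action $\alpha$ that guarantees $\phi$. When $i$ plays $\alpha$ for $K$ periods against $\pi$, some sequence $w\in\Sigma_j^K$ has probability at most $|\Sigma_j|^{-K}$. Let $\beta$ be the point mass on "play $w$, then always $\bar b$".

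Let $i$ play $\alpha$ forever, except that he switches permanently to $\bar a$ if the opponent's first $K$ actions are $w$. This earns at least $\phi+\lambda^K(\bar u-\phi)$ against $\beta$, and at least $\phi-\lambda^K|\Sigma_j|^{-K}$ against $\pi$. Take $c=\lambda^K\big(\delta(\bar u-\phi)-|\Sigma_j|^{-K}\big)$. ∎

A late departure by one player surprises the other. Precisely, suppose that a path $x$ first differs from $y$ at a date $t\ge T$, and that $x_i^t\ne y_i^t$. The strategies of $i$ that are consistent with $x$ are then consistent with $y(T)$ but not with $y$, so
$$\pi^j(x)\le\pi^j(y(T))-\pi^j(y).\tag{7}$$
The right-hand side tends to zero as $T\to\infty$.

**Lemma 5** *Suppose that a regular pair $\pi$ is not a limit of locked pairs. For every $\varepsilon>0$, there is a regular pair within $\varepsilon$ of $\pi$ whose path has probability less than $\varepsilon$ under one of its two beliefs.*

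**Proof.** Let $y$ be the path of $\pi$. We may assume that $\pi^1(y),\pi^2(y)>0$, since otherwise $\pi$ itself will do. Then $y$ is generated by two strategies in the chosen class, so $\tau_i(y)\in P_i$.

Suppose first that $\liminf_ts_i(y^{[t]})>0$ for both $i$. Choose $\eta$ and $T$ that satisfy the premise of (6) for both players, and put $\rho^i=(1-\delta)\pi^i+\delta\tau_i(y)$.

For $t\ge T$, the posterior $\rho^i|_{y(t)}$ is a mixture of $\pi^i|_{y(t)}$ and $\tau_i(y^{[t]})$, with weight at least $\delta$ on the latter. A best response to the first component follows $y$ while the opponent does, so it is also a best response to the second. Any strategy that starts with another action does no better against the first component, and does at least $\eta$ worse against the second. Thus $M_i^t(\rho^i,y)\ge\delta\eta$. For small $\delta$, the finitely many earlier margins remain positive. So $\rho$ is locked for all small $\delta$, contrary to hypothesis.

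Hence $\liminf_ts_i(y^{[t]})\le0$ for some $i$. Choose $T$ with $\pi^j(y(T))-\pi^j(y)<\varepsilon$. Choose $\delta<\varepsilon/2$ so small that all beliefs within $2\delta$ of $\pi^i$ have positive margins along $y$ before $T$, and take $c$ from Lemma 4. Since $e_t=1-\pi^i(y)/\pi^i(y(t))\to0$, there is a $t\ge T$ with
$$s_i(y^{[t]})+2e_t<\lambda c.$$

Let $a\ne y_i^t$ attain the maximum in the definition of this slack, and let $h$ be $y(t)$ followed by $(a,y_j^t)$. Let $\beta$ be given by Lemma 4 for $\pi^i|_h$, and put
$$\rho^i=(1-\delta)\pi^i+\delta\,\pi^i[h,0,\beta].$$
This leaves unchanged the probabilities along $y$, and also the value of playing $y_i^t$ at $y(t)$. But $V(\rho^i|_h)\ge\phi+c$. Applying (3) to $\pi^i$ and (4) to $\rho^i$ gives
$$M_i^t(\rho^i,y)\le s_i(y^{[t]})+2e_t-\lambda c<0.$$

By Lemma 3, there is a regular belief within $\delta$ of $\rho^i$ for which this margin is still negative. Pair it with $\pi^j$. The new path first leaves $y$ at a date between $T$ and $t$. It does so through player $i$'s action, since $j$'s belief is unchanged. Now apply (7). ∎

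The key step is that one surprised player is enough to reset the beliefs of both.

**Lemma 6** *Let $\pi$ be a regular pair with path $y$, and suppose that $\pi^i(y)<\varepsilon$ for some $i$. There is a date $n$ with the following property. For any beliefs $\beta^1,\beta^2$ over automata and any $\delta>0$, some regular pair within $2\varepsilon$ of $\pi$ has posteriors within $\delta$ of $(\beta^1,\beta^2)$ at date $n$ of its own path.*

**Proof.** *Step 1: surprising the other player.* Choose $T$ with $\pi^i(y(T))<\varepsilon$ and $\pi^j(y(T))-\pi^j(y)<\varepsilon$. Choose $K$ so that $2\lambda_i^K$ is below all of $i$'s margins along $y$ before $T$. By ND, there is a belief $\beta$ for which $y_i^{T+K}$ is not optimal. By (2), we may take $\beta$ to be a belief over automata, by making each strategy constant after a distant date.

The belief $\pi^i[y(T),K,\beta]$ has four properties:

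- it is at distance less than $\varepsilon$ from $\pi^i$;
- it gives $y(T)$ probability less than $\varepsilon$;
- its margins along $y$ are positive before $T$; and
- its margin along $y$ at date $T+K$ is negative.

These are open conditions, so some regular belief satisfies them. Pair that belief with $\pi^j$, and call the pair $\rho$. Its path $x$ passes through $y(T)$ and later leaves $y$ through player $i$'s action. Hence $\rho^i(x)<\varepsilon$, and $\rho^j(x)<\varepsilon$ by (7).

*Step 2: resetting both beliefs.* Choose $T'$ with $\rho^l(x(T'))<\varepsilon$ for $l=1,2$. Choose $K'$ so that each $2\lambda_l^{K'}$ is below player $l$'s margins along $x$ before $T'$. Set $n=T'+K'$, which does not depend on $\beta^1,\beta^2$ or $\delta$.

The pair $\big(\rho^l[x(T'),K',\beta^l]\big)_{l=1,2}$ is at distance less than $\varepsilon$ from $\rho$, and has positive margins along $x$ before $T'$. It gives positive probability, and posteriors $(\beta^1,\beta^2)$, to each of the finitely many extensions of $x(T')$ of length $n$. The path of any sufficiently close regular pair passes through one of these extensions, and (1) completes the proof. ∎

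**Proof of Theorem 1.** *Part i.* Openness is Lemma 1.iv. For density, it suffices by Lemma 3 to show that every regular pair $\pi$ is a limit of locked pairs. Suppose that it is not.

Take a periodic strict equilibrium path $z$. For small $\eta$, the pair $(\tau_1(z),\tau_2(z))$ is locked on $z$ by (6), and so are all pairs near it. Lemmas 5 and 6 provide regular pairs, arbitrarily close to $\pi$, whose posteriors are locked on $z$ at some date $n$ of their own path. By regularity, the history at date $n$ has positive probability and the earlier margins are positive. These pairs are therefore locked, a contradiction.

*Part ii.* By Lemma 1.iii, no pair is locked. For $N\ge1$, let $E_N$ be the set of pairs for which there is a history $h$, of length at least $N$, such that:

- both beliefs give $h$ positive probability;
- all of the actions in $h$ have positive margins; and
- at more than a fraction $1-1/N$ of the dates in $h$, both players give probability less than $2/3$ to the opponent's action.

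The set $E_N$ is open. To see that it is dense, start from any regular pair and apply Lemmas 5 and 6. Given the date $n$ from Lemma 6, let each $\beta^l$ be the belief that the opponent plays uniformly at random for $N(n+1)$ periods, and then a constant action. For small $\delta$, all forecasts in these periods give each action probability less than $2/3$. The resulting regular pair thus belongs to $E_N$.

The regular pairs in $\bigcap_NE_N$ form a residual set. For such a pair, each of the witnessing histories is an initial segment of its path. This gives the claim about upper density, and hence the failure of weak learning for both players. The last assertion follows from Lemma 2. ∎

## B Proof of Proposition 1

Let $\gamma>0$ be the least of the gaps $|u_i(a,b)-u_i(a',b)|$ with $a\ne a'$. I first show that an equilibrium path $z$ becomes strict when both discount factors rise. Fix a player, and write
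$$R_t(\lambda)=\sum_{k\ge0}\lambda^k\big(u(z^{t+k})-\phi\big),\qquad D_t=\max_{a\ne z_i^t}u(a,z_j^t)-u(z^t).$$
Then $s_i(z^{[t]})=(1-\lambda)\big(\lambda R_{t+1}(\lambda)-D_t\big)$, and $|D_t|\ge\gamma$. Each tail of $z$ is an equilibrium path, so $R_t(\lambda)\ge0$. For $\lambda'>\lambda$, comparing coefficients gives
$$R_t(\lambda')=R_t(\lambda)+(\lambda'-\lambda)\sum_{k\ge0}(\lambda')^kR_{t+1+k}(\lambda)\ \ge\ R_t(\lambda).$$

If $D_t\le-\gamma$, the slack at $\lambda'$ is at least $(1-\lambda')\gamma$. If $D_t\ge\gamma$, then $R_{t+1}(\lambda')\ge D_t/\lambda$, and the slack at $\lambda'$ is at least $(1-\lambda')(\lambda'/\lambda-1)\gamma$. So $z$ becomes strict.

Let $\lambda^*$ be the infimum of the common discount factors at which $\sigma\ge0$, or one if there are none. The threshold property follows. Also, for tie-free payoffs, each line parallel to the diagonal in the $(\lambda_1,\lambda_2)$ square contains at most one zero of $\sigma$. By Fubini's theorem, $\{\sigma=0\}$ is null.

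For i, the repetition of a pure stage equilibrium is an equilibrium path at all discount factors. If there is no pure stage equilibrium, then on any path some player has $D_0\ge\gamma$. Since $\lambda R_1(\lambda)\le\lambda/(1-\lambda)$, it follows that $\sigma<0$ for small discount factors.

For ii, we may assume that there is no pure stage equilibrium. In a mixed equilibrium both players then randomize, because the best response to a pure action is unique. The equilibrium payoff is at least $(\phi_1,\phi_2)$. It is also a strictly positive combination of at least four payoff vectors that are not collinear, so it is interior to the feasible set. Hence some finite cycle of action profiles has average payoff above $\phi_i$ for both players. As $\lambda\to1$, the finitely many slacks of the repeated cycle tend to these positive surpluses. ∎

## C Proofs of Theorems 2 and 3

ND is not assumed in this appendix. Write $d_t=\sum_{s\ge t}q_s$.

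**Lemma 7** *The forecasts defined in Section 4 are those of a belief $\pi$ over automata. This belief gives every history positive probability and satisfies $\|\pi-\theta_0\|\le\sum_t|\Sigma|^tq_t$. For all $h$, $k$ and $a$,*
$$\pi|_h(k)\ge(1-d_{|h|})\,\vartheta(h)(k),\qquad |M_i(\pi|_h,a)-M_i(\vartheta(h),a)|\le2d_{|h|}.\tag{8}$$

**Proof.** Make the following draws independently for every history $h$. Draw an automaton $r_h$ from $\theta_{|h|}$. If $\vartheta(h)$ excludes some action, *mark* $h$ with probability $q_{|h|}$, and attach to it an excluded action chosen uniformly.

Define a strategy $g$ as follows. At a marked history it plays the attached action. At an unmarked history $h=h'k$ it plays $r_{h'}(k)$, where $h'$ is the longest initial segment of $h$ whose immediate predecessor is marked. If there is no such segment, $h'$ is empty.

The expected number of marks is at most $\sum_t|\Sigma|^tq_t$. So there are almost surely finitely many, and $g$ is an automaton. Let $\pi$ be its law. When there are no marks, $g=r_\emptyset$, which gives the bound on distance.

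By induction along any history consistent with $g$, the automaton in use lies in the support of the working theory. So $g$ plays an excluded action exactly at the marked histories. The observed history thus reveals the marks along it, and by independence the current automaton has conditional law $\vartheta(h)$. This gives the stated forecasts, all of which have full support.

Multiplying forecasts gives the first inequality in (8). That inequality implies that, for any strategy of player $i$, the distributions of play under $\pi|_h$ and $\vartheta(h)$ are within $d_{|h|}$ in total variation. The second inequality follows. ∎

A theory $\theta$ has finitely many posteriors, and each is a theory of no greater size. Let $m_i(\theta,\Gamma)$ be the minimum, over these posteriors, of the margin of an optimal action.

**Lemma 8** *In almost every game, $m_i(\theta,\Gamma)>0$ for both players and all theories.*

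**Proof.** There are countably many theories, so it suffices to show that a given theory has a unique optimal action in almost every game. Optimization against it is a finite Markov decision problem whose states, the posteriors, and whose transitions do not depend on $\Gamma$. So $Q(\theta,a)$ is the largest of finitely many functions, each the payoff from playing $a$ and then a stationary policy.

Each of these functions is real-analytic in $(u_i,\lambda_i)\in\mathbb R^\Sigma\times(-1,1)$. At $\lambda_i=0$, it equals the expected stage payoff of $a$. Functions belonging to different first actions are therefore not identical, and so they coincide only on a null set. ∎

Fix a game as in Lemma 8. *Theory-driven play* from a history is the continuation in which each player always takes the optimal action for his working theory.

**Lemma 9** *Let $\sigma>0$. Suppose that the theories for all dates after $|h|$ are drawn independently from $\nu_1$ and $\nu_2$, the earlier ones being fixed. Then theory-driven play from $h$ has almost surely finitely many breaks.*

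**Proof.** *Case 1: all theories of some player $i$ have the same optimal action $a$.* Then $i$ always plays $a$. At each of his breaks, $j$ draws the point mass on "always $a$" with a fixed positive probability, and that theory is never refuted. So $j$ has finitely many breaks.

Condition on the draws up to a date at which $j$ holds a theory that will never be refuted, an event determined by those draws. That theory has finitely many posteriors, so $j$'s future actions form a fixed, eventually periodic sequence. This sequence has finitely many tails. At each later break, $i$ therefore has a probability bounded away from zero of drawing the point mass on the automaton that plays the current tail. So $i$ too has finitely many breaks.

*Case 2: each player $i$ has theories $\beta_i^0,\beta_i^1$ with different optimal actions.* Choose $K$ so that these actions have margins above $2\lambda_i^K$. After mixing with a small rational weight of uniform play for $K$ periods, we may also assume that each of these theories gives positive probability to every history of length $K$. Fix a periodic strict equilibrium path $z$, and trigger beliefs for which (6) applies from date zero.

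Let $T_1<T_2<\cdots$ be the dates after $|h|$ at which somebody has a break. Let $\mathcal F_n$ be generated by the draws for dates before $T_n$. Let $N_n$ be the size of the working theory of the player who has no break at $T_n$. Put $N_n=0$ if both have a break, or if $T_n=\infty$.

*Claim 1. On $\{T_n<\infty,\ N_n=m\}$, the probability of finitely many breaks, conditional on $\mathcal F_n$, is at least some $p(m)>0$.*

If $m=0$, it is enough that the players draw $\tau_1(z)$ and $\tau_2(z)$. Otherwise, suppose that $i$ has a break while $j$ holds a theory $\theta$ of size $m$. Count dates from $T_n$.

For each word $w\in\{0,1\}^m$, define a theory $\theta^w$ of player $i$. In the $l$th of $m$ successive blocks of $K$ periods, the opponent follows a fresh draw from $\beta_i^{w_l}$. After the last block, he follows a fresh draw from $\tau_i(z^{[mK]})$. This theory cannot be refuted during the blocks. By (2), its holder begins block $l$ with the optimal action for $\beta_i^{w_l}$. Different words therefore produce different histories of length $mK$.

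Until $\theta$ is refuted, player $j$ follows a fixed pure strategy. Any history that leaves $\theta$ unrefuted is generated by that strategy together with one of the $m$ automata in $\theta$. There are at most $m$ such histories of length $mK$. Since $2^m>m$, some word $w$ forces a break for $j$ by date $mK$.

Suppose that $i$ draws this $\theta^w$, and that $j$'s draw for each date $s=1,\dots,mK$ is $\tau_j(z^{[s]})$. From his first break until date $mK$, player $j$ then holds $\tau_j(z^{[s]})$ at each date $s$, whether by updating or by a further break. So at date $mK$ both players hold the trigger beliefs for $z^{[mK]}$, and there are no more breaks. These draws have probability at least
$$\min_{i,w}\ \nu_i(\theta^w)\prod_{s=1}^{mK}\nu_j\big(\tau_j(z^{[s]})\big)>0.$$

*Claim 2. Almost surely, $\liminf_nN_n<\infty$.*

Let $p=\min_{i,k}\nu_i(\beta_i^k)$, and let $C$ be the sum of the two mean sizes. Suppose that $i$ alone has a break at $T_n$. One of the optimal actions for $\beta_i^0$ and $\beta_i^1$ is predicted by at most half of the automata in $j$'s theory. So with conditional probability at least $p$, that theory immediately loses at least half of its automata.

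In all cases, $N_{n+1}$ is at most the number of old automata that survive this period, plus the sizes of the two draws for date $T_n$. Hence
$$\mathbb E[N_{n+1}\mid\mathcal F_n]\le(1-p/2)N_n+C.$$
As $N_1$ is bounded, $\sup_n\mathbb E N_n<\infty$, and Fatou's lemma proves the claim.

By Lévy's zero–one law, the conditional probability of finitely many breaks tends to zero almost surely on the event that there are infinitely many. By the two claims, on that event it almost surely does not tend to zero. The event is therefore null. ∎

**Proof of Theorem 3.** Treat $\Gamma$ as uniformly distributed and independent of the draws. By Lemma 8, there is for each $i$ a decreasing sequence $\xi_t^i\in(0,1)$, depending only on $\nu_i$, such that
$$\Pr\big[m_i(\theta_t^i,\Gamma)\le\xi_t^i\big]\le2^{-t}.$$
Put $\bar q_t^{\,i}=\xi_t^i(2|\Sigma|)^{-t}/4$. Doubts below these bounds satisfy
$$2d_t^i<\xi_t^i\quad\text{and}\quad\sum_t|\Sigma|^tq_t^i\le\xi_0^i/2.$$

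By the Borel–Cantelli lemma, almost surely $m_i(\theta_s^i,\Gamma)>2d_s^i$ for all but finitely many $s$. The remaining values of $m_i$ are positive, and $d_t^i$ decreases to zero. So there is a $T$ such that
$$m_i(\theta_s^i,\Gamma)>2d_t^i\quad\text{for both }i,\text{ all }t\ge T\text{ and all }s\le t.\tag{9}$$
There are countably many histories. So by Lemma 9, almost surely on $\{\sigma>0\}$, theory-driven play from every history has finitely many breaks.

Fix a history of length $T$ and consider its theory-driven continuation. By (8), player $i$'s margin at date $t$ is at least $m_i(\theta_s^i,\Gamma)-2d_t^i$, where $s$ is the date at which he adopted his current theory. Only finitely many $s$ occur, so (9) bounds these margins away from zero.

After the last break, each working theory has finite support and is never refuted. It therefore gives the rest of the path positive probability, and by (8) so does the posterior. The posteriors at date $T$ are thus locked. Fubini's theorem gives the stated order of quantifiers. ∎

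**Proof of Theorem 2.** *Part i.* Let $F(\pi)$ be the measure of the set of games in which $\pi$ is locked, and let $\bar F$ be the measure of $\{\sigma>0\}$. The former set is contained in the latter by Lemma 1.iii. By Lemma 1.iv and Fatou's lemma, $F$ is lower semicontinuous. It therefore suffices to show that each open set $\{F>\bar F-\varepsilon\}$ is dense, for then $F=\bar F$ on a residual set.

Pairs of theories are dense, so fix such a pair $(\theta_0^1,\theta_0^2)$ and a small $\delta>0$. Draw the later theories as in Theorem 3. Choose the decreasing sequences $\xi_t^i$ so that $\xi_0^i<\delta$ and
$$\Pr\big[m_i(\theta_t^i,\Gamma)\le\xi_t^i\big]\le\delta2^{-t}\quad\text{for all }t\ge0,$$
and take $q_t^i=\xi_t^i(2|\Sigma|)^{-t}/4$.

By Lemma 7, the resulting pair $\pi$ is always within $\delta$ of $(\theta_0^1,\theta_0^2)$. With probability at least $1-4\delta$, (9) holds with $T=0$. Almost surely on this event and $\{\sigma>0\}$, the preceding proof shows that $\pi$ is locked. Hence $\mathbb EF(\pi)\ge\bar F-4\delta$, and some realization has $F(\pi)\ge\bar F-4\delta$. This proves density.

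*Part ii.* Fix $i$ and $h$. Consider the measure of the set of games in which $\pi^i(h)>0$ and $\pi^i|_h$ has a unique optimal action. This measure is lower semicontinuous in $\pi^i$. By Lemma 8, it equals one on the dense set of theories that give $h$ positive probability. It therefore equals one on a residual set.

Intersecting over $i$ and $h$ gives a residual set of pairs that are regular in almost every game. Since $\{\sigma=0\}$ is null, Lemma 2 gives ii. The intersection of this set with the one from part i is the required residual set.

*The last assertion.* As in Foster and Young (2001), the point is that indifference is exceptional. Fix any belief $\pi^i$, a history $h$ of positive probability, and $\lambda_i<1/2$. The value $V_i(\pi^i|_h)$ is convex in $u_i$, and hence differentiable almost everywhere. For any best response, the vector of expected discounted frequencies of action profiles is a subgradient. So at a point of differentiability, all best responses have the same frequencies. A strategy that begins with $a$ plays $a$ with discounted frequency at least $1-\lambda_i>1/2$. The optimal action is therefore unique.

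Thus, in almost every game with $\lambda_1,\lambda_2<1/2$, best responses are deterministic for as long as both priors give the history positive probability. If play reaches a history of probability zero for some player, that player does not weakly learn to predict. Otherwise Lemma 2 applies, because almost every game with $\sigma\le0$ has $\sigma<0$. ∎
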